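# Stable Krylov Approximations of PDE Transfer Functions Can Diverge in $H_\infty$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Robust control with a reduced model of a Partial Differential Equation (PDE) needs an error bound at all frequencies. Talitckii and Peet recently gave a single-shift Krylov method whose models are stable and converge geometrically on each bounded frequency band. In this paper, we show that under their hypotheses the band cannot be replaced by the whole axis. First, we bound the $H_\infty$ norm of a Krylov model from below in terms of its accuracy at one real point. Then, we apply the bound to a damped hinged beam whose output is the support force. For the load $\sin^a\theta$ with $0<a<1/5$, modal truncation converges in $H_\infty$, but the Krylov error is at least $c\,r^{(1-5a)/4}$ at every large order $r$. This holds for every fixed admissible shift and Lyapunov certificate with smooth (e.g., polynomial) parameters. Next, we construct continuous loads for which the error grows at any prescribed speed along a subsequence of orders, for every fixed admissible shift and certificate, smooth or not. For this beam and smooth certificates, Sobolev regularity $3/2$ of the load's sine series guarantees convergence, and no lower regularity does. Finally, we give a Partial Integral Equation with polynomial data and unbounded errors.

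## I. Introduction

A rational model of a PDE can be used for robust analysis only if the neglected dynamics are bounded. The small-gain theorem requires this bound at every frequency. It is therefore important to know whether a model reduction method converges in $H_\infty$.

Several convergence results are available for projection methods. For bounded input and output operators, consistent and uniformly exponentially stable Galerkin schemes converge in $H_\infty$ [2]. Krylov methods were extended to infinite-dimensional systems in [3], and time-domain rates in terms of the smoothness of the starting vector were proved in [4]. However, these results do not give $H_\infty$ convergence for boundary measurements, which are unbounded operators.

Talitckii and Peet [1] accommodate such measurements by writing the PDE as a Partial Integral Equation (PIE) [5],

$$\partial_t(\mathcal Tx)=\mathcal Ax+\mathcal Bu,\qquad y=\mathcal Cx. \tag{1}$$

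They choose a real shift $\sigma$ and a Lyapunov certificate $\mathcal P$, and project onto a Krylov subspace in the inner product of $\mathcal P$. The resulting models $G_r$ are stable, and their error on a band $[-\Omega,\Omega]$ decays geometrically. The bound degenerates as $\Omega\to\infty$, but the errors in their examples are small well beyond the band. This suggests that the restriction to a band might be removable.

Known failures of Krylov models do not decide this question. The adversarial examples in [6], [7] have unstable reduced poles, and the classical divergence of Padé approximants [8] is caused by poles inside the region of approximation. The method of [1] excludes both, since its poles stay a fixed distance to the left of the imaginary axis.

We show that the restriction cannot be removed, even for a real, constant-coefficient beam that modal truncation approximates well. The error can tend to infinity along the full sequence of orders, for every fixed shift and smooth certificate (Thm. 7). Along a subsequence it can grow arbitrarily fast, even if the shift and the certificate are retuned at each order within prescribed bounds (Thm. 8). We also find the exact regularity of the load that restores convergence for smooth certificates (Thm. 9). We know of no earlier example of $H_\infty$ divergence for uniformly exponentially stable Krylov models of a PDE.

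The cause is a trade-off. On the positive real axis, the Krylov model is accurate far beyond the frequencies that $r$ modes can resolve. With only $r$ lightly damped poles, such accuracy forces large resonance peaks.

The paper proceeds as follows. In Sec. II, we recall the method of [1]. In Sec. III, we prove a general lower bound. Then, in Sec. IV, we introduce the beam, and in Sec. V we prove the main results. Two further examples are given in Sec. VI.

### Notation

We write $j=\sqrt{-1}$, $x^\dagger$ for the conjugate transpose, $|x|$ for the Euclidean norm and $e_k$ for the coordinate vectors. Inner products are linear in the second argument. We use $\|\cdot\|$ for the $L_2$ norm and the induced norms, and $\|F\|_\infty=\sup_{\operatorname{Re}s>0}|F(s)|$. The Chebyshev polynomials are $T_m$. We write $f\lesssim g$ if $f\le Kg$ for a constant $K$, and $f\asymp g$ if $f\lesssim g\lesssim f$.

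## II. Krylov Approximation of Partial Integral Equations

In this section, we fix the setting. The operators in (1) are Partial Integral (PI) operators. On $L_2$, these have the form

$$v\mapsto R_0(\theta)v(\theta)+\int R_1(\theta,\theta')v(\theta')\,d\theta' \tag{2}$$

with bounded $R_0,R_1$. We assume that $\mathcal T$ is injective, and put $B=\mathcal B$, $A=\mathcal A\mathcal T^{-1}$ and $C=\mathcal C\mathcal T^{-1}$, with $Dom(A)=Range(\mathcal T)$. The transfer function is $G(s)=C(s-A)^{-1}B$.

We call $(\mathcal P,\sigma)$ *admissible* if $\mathcal P=\mathcal P^*\ge I$ is bounded, $\sigma$ is real, $\mathcal A-\sigma\mathcal T$ is boundedly invertible, and for some $\omega>\max(0,-\sigma)$,

$$\mathcal A^*\mathcal P\mathcal T+\mathcal T^*\mathcal P\mathcal A\le-2\omega\,\mathcal T^*\mathcal P\mathcal T .$$

These are the hypotheses of [1], except that $\mathcal P$ need not be a PI operator. The normalization $\mathcal P\ge I$ is harmless, since scaling $\mathcal P$ does not change the reduced model.

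Let $\langle u,v\rangle_X=\langle u,\mathcal Pv\rangle$ and $\mathcal R=(A-\sigma)^{-1}$. The *dissipation* is

$$\mathcal E(v):=-\operatorname{Re}\langle v,Av\rangle_X\ge\omega\|v\|_X^2 .$$

It follows that

$$-\operatorname{Re}\langle z,\mathcal Rz\rangle_X=\mathcal E(\mathcal Rz)+\sigma\|\mathcal Rz\|_X^2\ge(\omega+\sigma)\|\mathcal Rz\|_X^2. \tag{3}$$

Let $\mathcal K_r=\operatorname{span}\{B,\dots,\mathcal R^{r-1}B\}$. We assume $\dim\mathcal K_r=r$ for all $r$, since otherwise the method terminates with the exact transfer function. Gram–Schmidt orthogonalization in $X$ gives vectors $q_1,q_2,\dots$. Let $V=[q_1,\dots,q_r]$, let $V^*$ be its adjoint in $X$, and put $H_r=V^*\mathcal RV$. Then

$$\mathcal RV=VH_r+h_rq_{r+1}e_r^T,\qquad h_r=\operatorname{dist}_X(\mathcal Rq_r,\mathcal K_r). \tag{4}$$

The approximation of [1] is

$$G_r(s)=-C\mathcal RV\big(I-(s-\sigma)H_r\big)^{-1}V^*B .$$

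By (3), $H_r+H_r^\dagger<0$, so $H_r$ is invertible and $G_r$ has state matrix $A_r=\sigma I+H_r^{-1}$. For $x=H_r\xi$ and $v=\mathcal RV\xi$, Eqns. (3) and (4) give

$$\|v\|_X^2=|x|^2+h_r^2|\xi_r|^2,\qquad-\operatorname{Re}x^\dagger A_rx=\mathcal E(v)+\sigma h_r^2|\xi_r|^2\ge\omega|x|^2. \tag{5}$$

This recovers the stability of the models [1, Cor. 8]. The known error bound is the following.

**Theorem 1 (Cor. 7 in [1]).** *Let $(\mathcal P,\sigma)$ be admissible, with $\mathcal P$ a PI operator. Then there is $K$ such that for all $r$ and $\Omega>0$,*

$$\sup_{|\nu|\le\Omega}|G(j\nu)-G_r(j\nu)|\le\frac{K\delta^r}{1-\delta},\qquad\delta=\sqrt{\frac{\sigma^2+\Omega^2}{(2\omega+\sigma)^2+\Omega^2}}<1 .$$

## III. A Lower Bound on the $H_\infty$ Norm of Krylov Models

In this section, we bound $\|G_r\|_\infty$ from below. First, we relate the norm of a rational function to its derivative at a real point. Next, we study the Krylov residual at that point. Finally, we combine the two.

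### A. A Bernstein Inequality at an Interior Point

The next lemma is an interior form of the Bernstein inequality for rational functions [9]. The proof uses a squared reproducing kernel, as in the model space approach to such inequalities [10].

**Lemma 2.** *Let $F(\lambda)=c_0(\lambda-A_0)^{-1}b_0$ be scalar, with $A_0$ a Hurwitz matrix. For $s>0$, let $W=(s+A_0)(s-A_0)^{-1}$. Then*

$$2s|F'(s)|\le(1-|\det W|^2)\,\|F\|_\infty .$$

*Proof.* Put $\lambda=s\frac{1+z}{1-z}$, $f(z)=F(\lambda)$ and $\Theta(z)=\prod_i\frac{\lambda+\bar\lambda_i}{\lambda-\lambda_i}$, where $\lambda_i$ are the eigenvalues of $A_0$ with multiplicity. Then $\Theta$ is a finite Blaschke product, $|\Theta(0)|=|\det W|$ and $f'(0)=2sF'(s)$.

On $|z|=1$, $\bar f$ agrees with $\overline{F(-\bar\lambda)}$, whose poles are cancelled by the zeros of $\Theta$. Thus $\Theta\bar f$ extends analytically to the disk, so $z\Theta\bar f$ and $z\Theta^2\bar f$ have mean zero on the circle. Hence $\overline{f'(0)}$, which is the mean of $z\bar f$, is also the mean of $z\bar f\,(1-\overline{\Theta(0)}\Theta)^2$. Since the mean of $|1-\overline{\Theta(0)}\Theta|^2$ is $1-|\Theta(0)|^2$, the claim follows. ∎

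### B. The Residual at a Real Point

Fix an admissible pair and a real $s>2|\sigma|$. Put $\tau=s-\sigma\in[s/2,3s/2]$ and $M_r=I-\tau H_r$. By (3), the real parts of $M_r$ and of $I-\tau\mathcal R$ (in $X$) are at least $I$, so both have contractive inverses. Define a row vector and two scalars by

$$\eta_r=\tau h_re_r^TM_r^{-1},\qquad g_r=|\eta_r|,\qquad\gamma_r=\|B\|_X\,\eta_re_1=\|B\|_X\frac{\tau^rh_1\cdots h_r}{\det M_r},$$

and put $\gamma_0=\|B\|_X$. The last equality is Cramer's rule for a Hessenberg matrix. By (4),

$$\Gamma f:=f-(I-\tau\mathcal R)VM_r^{-1}V^*f=(I-VV^*)f+(\eta_rV^*f)\,q_{r+1}.$$

In particular, $\Gamma B=\gamma_rq_{r+1}$. Since $(s-A)^{-1}=-\mathcal R(I-\tau\mathcal R)^{-1}$, we obtain

$$G(s)-G_r(s)=\gamma_r\,C(s-A)^{-1}q_{r+1}. \tag{6}$$

Parts (a) and (c) of the next lemma are variants of standard facts on Arnoldi residuals [11].

**Lemma 3.**

*(a) If $\deg p\le r$ and $p(1/\tau)=1$, then $|\gamma_r|\le(1+g_r)\|p(\mathcal R)B\|_X$.*

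*(b) $g_r\le\tau h_r$ and $g_rg_{r+1}\le\tau h_{r+1}$.*

*(c) $g_r^2=\sum_{k=0}^{r-1}|\gamma_r/\gamma_k|^2$.*

*Proof.* The operator $\Gamma$ has $X$-norm at most $1+g_r$. It vanishes on $(I-\tau\mathcal R)\mathcal K_r$, which contains $B-p(\mathcal R)B$. This proves (a).

The first bound in (b) follows from $\|M_r^{-1}\|\le1$. Next, the row $\zeta=(\eta_r,1)$ satisfies $\zeta M_{r+1}=\mu e_{r+1}^T$ for some $\mu$, and $\operatorname{Re}\mu=\operatorname{Re}\zeta M_{r+1}\zeta^\dagger\ge|\zeta|^2$. Thus $\eta_{r+1}=\tau h_{r+1}\zeta/\mu$ has norm at most $\tau h_{r+1}/|\zeta|$, which proves (b).

Comparing first entries gives $\eta_{r+1}=(\gamma_{r+1}/\gamma_r)(\eta_r,1)$. By induction, $\eta_r=(\gamma_r/\gamma_0,\dots,\gamma_r/\gamma_{r-1})$, which proves (c). ∎

### C. The Lower Bound

**Theorem 4.** *Let $(\mathcal P,\sigma)$ be admissible and $s>2|\sigma|$. Suppose that $\mathcal E(v)\le d\|v\|_X^2$ for all $v\in\mathcal R\mathcal K_r$. Then*

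$$\big(2dr+8(d+\sigma)g_r^2\big)\|G_r\|_\infty\ \ge\ s^2|G'(s)|-3rs\,|\gamma_r|\,\|C(s-A)^{-1}\|. \tag{7}$$

*Proof.* We show that $s^2|G_r'(s)|$ lies between the two sides of (7).

Let $W=(s+A_r)(s-A_r)^{-1}$. For $f\in\mathbb C^r$, put $x=(s-A_r)^{-1}f$ and $\xi=H_r^{-1}x=-M_r^{-1}f$. Then $|x|\le|f|/s$ and $h_r|\xi_r|=|\eta_rf|/\tau$. By (5),

$$0\le|f|^2-|Wf|^2=-4s\operatorname{Re}x^\dagger A_rx\le4s\Big(\frac{d|f|^2}{s^2}+\frac{(d+\sigma)|\eta_rf|^2}{\tau^2}\Big).$$

Since $0\le W^\dagger W\le I$, we have $1-|\det W|^2\le\operatorname{tr}(I-W^\dagger W)$. Summing over an orthonormal basis and applying Lem. 2 gives

$$s^2|G_r'(s)|\le\big(2dr+8(d+\sigma)g_r^2\big)\|G_r\|_\infty .$$

Next, the eigenvalues $\mu_i$ of $H_r$ have negative real parts. Hence, regarding $\gamma_r$ as a function of $s$,

$$\Big|\frac{\gamma_r'}{\gamma_r}\Big|=\Big|\sum_i\frac1{\tau(1-\tau\mu_i)}\Big|\le\frac{2r}s .$$

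Also, $\|(s-A)^{-1}q_{r+1}\|_X\le1/s$. Differentiating (6) therefore gives $|G'(s)-G_r'(s)|\le\frac{3r}s|\gamma_r|\,\|C(s-A)^{-1}\|$, which completes the proof. ∎

Thm. 4 says that a model must have a large norm if it is accurate at a point where $s^2|G'(s)|\gg r+g_r^2$ and $d$ is bounded. We next present a PDE for which this occurs.

## IV. A Damped Beam and Its Lyapunov Certificates

In this section, we consider a hinged Euler–Bernoulli beam on $[0,\pi]$ with viscous damping and an elastic foundation:

$$\begin{aligned}&\partial_t^2w+2\partial_tw+w+\partial_\theta^4w=b(\theta)u(t),\qquad w=\partial_\theta^2w=0\ \text{ at }\theta=0,\pi,\\&y(t)=\partial_\theta^3w(t,\pi)-\partial_\theta^3w(t,0).\end{aligned} \tag{8}$$

The output is the total force on the supports. We write the load as $b=\sum_{k\ge1}b_k\sin k\theta$, and say that $b\in S^\alpha$ if $\sum k^{2\alpha}|b_k|^2<\infty$.

### A. PIE Representation and Transfer Function

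For the state $v=(\partial_tw+w,\partial_\theta^2w)$, we have

$$A=J\partial_\theta^2-I,\qquad J=\begin{bmatrix}0&-1\\1&0\end{bmatrix},\qquad B=\begin{bmatrix}b\\0\end{bmatrix},\qquad Cv=\int_0^\pi v_2''\,d\theta,$$

with $v(0)=v(\pi)=0$. This is in the class of PDEs in [1, Sec. VI]. Here $\mathcal T$ is the Dirichlet inverse of $\partial_\theta^2$, $\mathcal A=J-\mathcal T$ and $\mathcal Cx=\int x_2$. The pair $(I,\sigma)$ is admissible for every $\sigma>-1$.

The vectors $\phi_{\pm k}=\pi^{-1/2}(1,\pm j)^T\sin k\theta$ form an orthonormal basis, with

$$A\phi_{\pm k}=(-1\pm jk^2)\phi_{\pm k},\qquad\beta_{\pm k}:=\langle\phi_{\pm k},B\rangle=\tfrac{\sqrt\pi}2b_k .$$

For any admissible pair, $\mathcal E(\phi_k)=\|\phi_k\|_X^2$. Hence $\omega\le1$ and $\kappa:=1+\sigma>0$. The eigenvalues of $\mathcal R$ are $t_{\pm k}=1/(-\kappa\pm jk^2)$. Finally, $C\phi_{\pm k}=\mp2jk/\sqrt\pi$ for odd $k$, and $C\phi_{\pm k}=0$ for even $k$. Therefore

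$$G(s)=\sum_{k\text{ odd}}\frac{2k^3b_k}{(s+1)^2+k^4}. \tag{9}$$

Let $G^{\rm mod}_m$ denote the modal truncation of (9) to $k\le m$, with $G_0^{\rm mod}=0$.

**Lemma 5.** *The following hold with absolute constants, for $m\ge0$ and real $s,N\ge1$.*

*(a) $\|G-G^{\rm mod}_m\|_\infty\lesssim\sup_{k>m,\ k\text{ odd}}k|b_k|$.*

*(b) If all $b_k\ge0$, then $s^2|G'(s)|\gtrsim s^{-1}\sum_{k\le2\sqrt s,\ k\text{ odd}}k^3b_k$.*

*(c) $|Cv|\lesssim N^{3/2}\|v\|+N^{-1/2}\|Av\|$, and $\|C(s-A)^{-1}\|\lesssim s^{-1/4}$.*

*Proof.* If $\operatorname{Re}\lambda\ge0$ and $|\operatorname{Im}\lambda|=n^2$ with $n\ge0$, then

$$|\lambda+1-jk^2|\,|\lambda+1+jk^2|\ge k^2\max\{1,(k-n)^2\}.$$

Summing over $k$ gives (a). For (b), differentiate (9). All terms have the same sign, and $(s+1)^2+k^4\le20s^2$ for $k\le2\sqrt s$. For (c), split $\sum|k||\langle\phi_k,v\rangle|$ at $|k|=N$ and use the Cauchy–Schwarz inequality. Then take $N=\sqrt s$ and $v=(s-A)^{-1}f$. ∎

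### B. Smooth Certificates Have Bounded Dissipation

We call $\mathcal P$ *smooth* if it has the form (2), where $R_0$ is $C^2$ and $R_1$ is $C^2$ up to the boundary on each of the triangles $\theta'<\theta$ and $\theta'>\theta$. This includes all PI certificates with polynomial parameters, which are the ones computed by semidefinite programming [5].

**Lemma 6.** *If $(\mathcal P,\sigma)$ is admissible for (8) and $\mathcal P$ is smooth, then there is $d$ such that $\mathcal E(v)\le d\|v\|_X^2$ on $Dom(A)$.*

*Proof.* We integrate by parts and show that $\mathcal E\ge0$ rules out every unbounded term.

Write $\mathcal P=R_0+\mathcal Q$. Since $\mathcal Q$ is compact and $\mathcal P$ is self-adjoint, $R_0(\theta)$ is Hermitian. Moreover, $(\mathcal Qv)'=Uv+\mathcal Q_1v$, where $U$ is the jump of $R_1$ across the diagonal and $\mathcal Q_1$ is bounded from $L_2$ to the Sobolev space $H^1$. As $v$ vanishes at both ends, $\int(\mathcal Q_1v)^\dagger Jv'=O(\|v\|^2)$. Therefore

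$$\mathcal E(v)=\int v'^\dagger L_2v'+\operatorname{Re}\int v^\dagger L_1v'-\operatorname{Re}\big[(\mathcal Qv)^\dagger Jv'\big]_0^\pi+O(\|v\|^2),$$

with the matrix functions $L_2=\frac12(R_0J-JR_0)$ and $L_1=(R_0'+U^\dagger)J$.

Take $v=e^{jk\theta}\psi$, with $\psi$ smooth and compactly supported in $(0,\pi)$, and let $k\to\pm\infty$. The coefficient of $k^2$ shows that $L_2(\theta)\ge0$. Since this matrix has zero trace, it vanishes. The coefficient of $k$ then shows that $\operatorname{Im}\int\psi^\dagger L_1\psi=0$, so $L_1(\theta)$ is Hermitian. Hence the second term equals $-\frac12\int v^\dagger L_1'v=O(\|v\|^2)$.

Finally, we can give $v'(0)$ and $v'(\pi)$ arbitrary values by adding to $v$ an element of $Dom(A)$ of arbitrarily small norm. Thus $\mathcal E\ge0$ forces $(\mathcal Qv)(0)=(\mathcal Qv)(\pi)=0$, and so $\mathcal E(v)=O(\|v\|^2)$. ∎

## V. Divergence of the Rational Approximation

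In this section, we apply Thm. 4 to (8). As is usual in Krylov theory [11], we bound the residual using polynomials that annihilate the low modes. Define

$$p_k(t)=\frac{(t-t_k)(t-t_{-k})}{|\tau^{-1}-t_k|^2}.$$

For all nonzero integers $k,l$, we have $|t_k-t_l|=|t_k||t_l|\,\big|k|k|-l|l|\big|$ and $|\tau^{-1}-t_k|\ge|t_k|$. Therefore

$$p_k(1/\tau)=1,\qquad|p_k(t_l)|\le1-k^4/l^4\quad\text{for }|l|\ge k\ge1. \tag{10}$$

### A. Divergence at Every Order

**Theorem 7.** *Let $b=\sin^a\theta$ in (8), with $0\le a<1/3$. Then $\|G\|_\infty<\infty$ and $\|G-G_m^{\rm mod}\|_\infty\lesssim m^{-a}$. However, for every admissible $(\mathcal P,\sigma)$ with $\mathcal P$ smooth, there is $c>0$ such that for all large $r$,*

$$\|G_r\|_\infty\ge c\,r^{(1-5a)/4},\qquad\max\{\|G_r\|_\infty,\|G_{r+1}\|_\infty\}\ge c\,\frac{r^{(1-3a)/2}}{\log r}.$$

*In particular, $\|G-G_r\|_\infty$ is unbounded, and it tends to infinity if $a<1/5$.*

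*Proof.* By symmetry, $b_k=0$ for even $k$, and clearly $b_1>0$. Integrating the derivative of $\sin^{a+1}\theta\,\sin((k+1)\theta)$ gives $(k+2+a)b_{k+2}=(k-a)b_k$. Hence $b_k\asymp k^{-1-a}$ for odd $k$, and Lem. 5(a) gives the claims on $G$.

The rest of the proof has three parts: we bound $h_r$, then bound the residual, and then apply Thm. 4. Constants may depend on $a$, $\mathcal P$ and $\sigma$, and $r$ is large.

*Part 1: $h_r\lesssim r^{-2}$.* Let $m=\lfloor\epsilon r\rfloor$ with $\epsilon>0$ small. For odd $k$ with $1\le k\le m$, consider the polynomial of degree $r-1$

$$\ell(t)=\Big(\frac t{t_k}\Big)^{r-4m}\prod_{0<|l|\le2m,\ l\ne k}\frac{t-t_l}{t_k-t_l}.$$

Let $t=t_n$ with $|n|>2m$. Then $|t-t_l|\le2|t_l|$ and $|t_k|^{-1}\le(1+\kappa)k^2$. Thus the factor with index $l$ is at most $2+2\kappa$ in modulus if $l<0$, and at most $(2+2\kappa)k/|k-l|$ if $l>0$. Furthermore,

$$\prod_{1\le l\le2m,\ l\ne k}\frac k{|k-l|}=\frac{k^{k-1}}{(k-1)!}\,\frac{k^{2m-k}}{(2m-k)!}\le e^{2m},\qquad\Big|\frac{t_n}{t_k}\Big|\le\frac{\kappa+m^2}{4m^2}\le\frac12 .$$

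So, for small enough $\epsilon$, we have $|\ell(t_n)|\le2^{-r}[(4+4\kappa)^4e^2]^m\le2^{-r/2}$.

It follows that $\ell(\mathcal R)B/\beta_k\in\mathcal K_r$ is within $O(r^22^{-r/2})$ of $\phi_k$. The conjugate polynomial does the same for $\phi_{-k}$. Now $\mathcal Rq_r$ contains only odd modes, its coefficients are at most $1$ in modulus, and its part with $|k|>m$ has norm at most $m^{-2}$. By (4), $h_r\lesssim r^32^{-r/2}+m^{-2}\lesssim r^{-2}$.

*Part 2: the residual.* Let $r^2\le s\le r^3/\log^2r$. Now put $m=\lfloor r/4\rfloor$ and

$$p(t)=p_1(t)\cdots p_m(t)\,\frac{T_{2m}(jm^2t/2)}{T_{2m}(jm^2/(2\tau))}.$$

Then $\deg p\le r$, $p(1/\tau)=1$, and $p(t_l)=0$ for $|l|\le m$.

For $|l|>m$, the point $z=jm^2t_l/2$ satisfies $|z|\le1/2$ and $|\operatorname{Im}z|\le\kappa/(2m^2)$. Since $|\arccos'|\le2$ on this disk, we have $|\operatorname{Im}\arccos z|\le\kappa/m^2$, and so $|T_{2m}(z)|\le e^{2\kappa}$. The denominator has modulus

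$$\cosh\Big(2m\operatorname{arsinh}\frac{m^2}{2\tau}\Big)\ge\tfrac12e^{m^3/(2\tau)} .$$

By (10), $\|p(\mathcal R)B\|_X\lesssim e^{-c\log^2r}$ for some $c>0$.

*Part 3: conclusion.* Let $n\in\{r,r+1\}$. By Lem. 3(a,b), $g_n\lesssim r$ and $|\gamma_n|\lesssim re^{-c\log^2r}$, so the last term in (7) tends to zero. By Lem. 5(b), $s^2|G'(s)|\gtrsim s^{(1-a)/2}$. Thus Thm. 4 and Lem. 6 give

$$\|G_n\|_\infty\gtrsim\frac{s^{(1-a)/2}}{r+g_n^2}.$$

For $s=r^{5/2}$, we have $g_r^2\le\tau^2h_r^2\lesssim r$, which proves the first bound. For $s=r^3/\log^2r$, we have $\min\{g_r^2,g_{r+1}^2\}\le\tau h_{r+1}\lesssim r$, which proves the second. ∎

Thm. 7 shows that, for $a<1/5$, neither raising the order nor passing to a subsequence helps. We do not claim that the exponents are optimal.

### B. Arbitrarily Fast Divergence for Every Certificate

Thm. 7 leaves open whether a non-smooth certificate, a pair retuned at each order, or a smoother load would prevent divergence. The next construction addresses all three. It uses widely separated blocks of modes, in the spirit of lacunary counterexamples for Padé approximation [8].

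**Theorem 8.** *Let $\Lambda_r\ge1$ be any sequence tending to infinity.*

*(i) For each $\alpha<1$, there are a real continuous load $b\in S^\alpha$ and orders $r_i\to\infty$ with the following properties. First, $\|G-G_m^{\rm mod}\|_\infty\lesssim m^{-1/2}$. Second, for each $r=r_i$,*

$$\|G-G_r\|_\infty\ge\Lambda_r$$

*for every admissible pair with $|\sigma|\le\Lambda_r$ and $\|\mathcal P\|\le\Lambda_r$.*

*(ii) The same holds for each $\alpha<3/2$ if the pairs are also required to satisfy $\mathcal E(v)\le\Lambda_r\|v\|_X^2$ on $Dom(A)$.*

Every fixed admissible pair meets the conditions in (i) for large $i$. By Lem. 6, it also meets those in (ii) if $\mathcal P$ is smooth.

*Proof.* Each block consists of one strong unobservable mode and many weak observable ones. The strong mode keeps $d$ and $g_r$ bounded, while the weak modes make $s^2|G'(s)|$ large.

*The load.* Choose $\epsilon\in(0,1/4]$ so that $\chi>\alpha$, where $\chi=1-\epsilon$ in case (i) and $\chi=\frac32(1-\epsilon)$ in case (ii). For positive even integers $N_i$ with $N_{i+1}\ge N_i^8$, set

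$$b_{N_i}=N_i^{-\chi},\qquad b_k=N_i^{2\epsilon-2}\quad\text{for odd }k\in(N_i,\,N_i+N_i^{1-\epsilon}],$$

and $b_k=0$ otherwise. Then $b\in S^\alpha$, and $b$ is continuous since $\sum b_k<\infty$. For odd $k$ we have $kb_k\le3k^{-1/2}$. By Lem. 5(a), the modal bound holds and $\|G\|_\infty$ is at most an absolute constant.

Suppose $N_1,\dots,N_{i-1}$ have been chosen, and write $N=N_i$. Let $\Sigma=\{k:0<|k|\le N,\ \beta_k\ne0\}$ and $r=r_i=|\Sigma|$. Note that $r$ does not depend on $N$. Below, constants may depend on $\epsilon$, $N_1,\dots,N_{i-1}$ and $\Lambda_r$. They do not depend on $N$, on the later blocks, or on the pair. We take $s=N^2$, with $N$ large.

Let $f$ be the part of $B$ with $|k|>N$, and write $\|v\|_1=\sum|\langle\phi_k,v\rangle|$. The later blocks contribute $O(N^{-6})$ to both $\|f\|$ and $\|f\|_1$. Hence

$$\|f\|\lesssim N^{-3(1-\epsilon)/2}\le b_N,\qquad\|f\|_1\lesssim N^{\epsilon-1}.$$

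*Bound on $g_r$.* Let $\ell_k$, $k\in\Sigma$, be the Lagrange polynomials for the nodes $\{t_k\}_{k\in\Sigma}$. We have $|t_N-t_{-N}|\gtrsim N^{-2}$, and all other distances between nodes are $\gtrsim1$. Thus $|\ell_k(t)|\lesssim1$ on $|t|\le N^{-2}$, and $|\ell_k(t)|\lesssim N^{-4}$ there if $|k|<N$. In both cases,

$$|(t-t_k)\ell_k(t)|\lesssim N^{-2},\qquad|t\,\ell_k(t)/t_k|\lesssim1\qquad\text{for }|t|\le N^{-2}. \tag{11}$$

The vectors $u_k=\ell_k(\mathcal R)B/\beta_k=\phi_k+\ell_k(\mathcal R)f/\beta_k$ form a basis of $\mathcal K_r$, and $\beta_k\gtrsim b_N$. By (11), $\|(\mathcal R-t_k)u_k\|\lesssim N^{-2}$. Writing $q_r=\sum c_ku_k$, we have $|c|\le\|q_r\|\le1$. Hence $h_r\lesssim N^{-2}$ and $g_r\le\tau h_r\lesssim1$.

*Bound on $d$.* In case (ii), take $d=\Lambda_r$. In case (i), $\|f\|_1\lesssim b_N$, so (11) gives $\|\mathcal Ru_k/t_k\|_1\lesssim1$. Any $v\in\mathcal R\mathcal K_r$ can be written as $\sum c_k\mathcal Ru_k/t_k$ with $|c|\le\|v\|$. Thus $\|v\|_1\lesssim\|v\|$.

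Now $\mathcal E^{1/2}$ is a norm on $Dom(A)$, continuous in the graph norm, and $\mathcal E(\phi_k)=\|\phi_k\|_X^2\le\Lambda_r$. By the triangle inequality, $\mathcal E(v)\le\Lambda_r\|v\|_1^2$. So we may again take $d\lesssim1$.

*Conclusion.* The polynomial $p=\prod_{k\in\Sigma,\,k>0}p_k$ has degree $r$ and vanishes at the nodes. By (10), $|p(t_l)|\le4N^{-\epsilon}$ on the weak modes of block $i$, and $|p(t_l)|\le1$ on the later blocks. By Lem. 3(a),

$$|\gamma_r|\lesssim N^{-\epsilon}N^{-3(1-\epsilon)/2}+N^{-6}\lesssim N^{(\epsilon-3)/2}.$$

By Lem. 5(c), the last term in (7) is $\lesssim N^{\epsilon/2}$. By Lem. 5(b),

$$s^2|G'(s)|\gtrsim N^{-2}\cdot N^{1-\epsilon}\cdot N^3N^{2\epsilon-2}=N^\epsilon .$$

Thm. 4 now gives $\|G_r\|_\infty\gtrsim N^\epsilon$ for large $N$. Choosing $N_i$ large enough yields $\|G-G_r\|_\infty\ge\Lambda_r$ and completes the induction. ∎

### C. The Exponent $3/2$ Is Sharp

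Finally, we show that Thm. 8(ii) fails at $\alpha=3/2$.

**Theorem 9.** *Let $b\in S^{3/2}$ in (8), and let $(\mathcal P,\sigma)$ be admissible with $\mathcal P$ a PI operator. Then $\|G-G_r\|_\infty\to0$.*

*Proof.* Since $kb_k\to0$, Lem. 5(a) shows that $G$ is bounded and $G(j\nu)\to0$ as $|\nu|\to\infty$. By Thm. 1, it suffices to show that $G_r(j\nu)\to0$ uniformly in $r$. Constants below do not depend on $r$ or $\nu$.

Let $|\nu|=N^2\ge1$, and in this proof put $\tau=j\nu-\sigma$. For $f\in L_2$, let $z=V(I-\tau H_r)^{-1}V^*f$. Then $z=VV^*(f+\tau\mathcal Rz)$, so

$$\|z\|_X\le\|f\|_X+|\tau|\|\mathcal Rz\|_X,\qquad\|z\|_X^2-\tau\langle z,\mathcal Rz\rangle_X=\langle z,f\rangle_X. \tag{12}$$

Define $Y\ge0$ by $(\omega+\sigma)Y^2=-\operatorname{Re}\langle z,\mathcal Rz\rangle_X$. By (3), $\|\mathcal Rz\|_X\le Y$. Divide the identity in (12) by $\tau$ and take real parts. With $\sigma_+=\max(\sigma,0)<\omega+\sigma$, this gives

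$$(\omega+\sigma)Y^2\le\sigma_+\Big(Y+\frac{\|f\|_X}{|\tau|}\Big)^2+\frac{|\langle z,f\rangle_X|}{|\tau|}. \tag{13}$$

For general $f$, (12) and (13) give $Y\lesssim\|f\|$ and $\|z\|\lesssim N^2\|f\|$. Since $A\mathcal Rz=z+\sigma\mathcal Rz$, Lem. 5(c) yields $|C\mathcal Rz|\lesssim N^{3/2}\|f\|$.

If $f=\mathcal Rx$, apply the Cauchy–Schwarz inequality to the nonnegative Hermitian form $-\langle z,\mathcal Rx\rangle_X-\langle\mathcal Rz,x\rangle_X$. This gives $|\langle z,f\rangle_X|\lesssim Y\|x\|$. Then (13) and (12) give $Y\lesssim N^{-2}\|x\|$ and $\|z\|\lesssim\|x\|$, so $|C\mathcal Rz|\lesssim N^{-1/2}\|x\|$.

Apply the first estimate to the modes of $B$ with $|k|>N$ and the second to the remaining modes. We obtain

$$|G_r(j\nu)|^2\lesssim\sum_kk^3|b_k|^2\min\{k/N,\ N^3/k^3\},$$

which tends to zero as $N\to\infty$ by dominated convergence. ∎

## VI. Further Examples

### A. A PIE with Polynomial Data

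For $a=0$, Thm. 7 gives a PDE with constant data and errors at least $c\,r^{1/4}$. In that case, however, Lem. 5 does not provide any convergent approximation. Here we give a complex scalar PIE with polynomial data for which one exists. On $L_2[0,1]$, consider

$$\partial_t(\theta^3x)=-(j+\theta^3)x+u,\qquad y=\int_0^1x\,d\theta .$$

Fix $\mathcal P=I$ and $\sigma>-1$. This pair is admissible with $\omega=d=1$, and

$$G(s)=\frac13\int_1^\infty\frac{\xi^{-1/3}\,d\xi}{s+1+j\xi}.$$

By Hölder's inequality with exponents $4$ and $4/3$, the integral converges uniformly on $\operatorname{Re}s\ge0$. Thus $G$ is continuous there and vanishes at infinity, so it is an $H_\infty$ limit of stable rational functions. Also, $\int_0^\infty\xi^{-1/3}(1+j\xi)^{-2}d\xi=j^{-2/3}\int_0^\infty\xi^{-1/3}(1+\xi)^{-2}d\xi\ne0$. Rescaling $\xi$ therefore gives $s^2|G'(s)|\asymp s^{2/3}$ for large real $s$.

Put $z=1+2(1+\sigma)t$. This maps the spectrum of $\mathcal R$ into the closed upper unit half-circle, on which

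$$p(t)=z^mT_m\big(1+j(z-z^{-1})\big)$$

is bounded by $1$. This polynomial has degree $2m$. At $t=1/\tau$, we have $z>1$, and the argument of $T_m$ is $\cosh\zeta$ with $\operatorname{Re}\zeta\asymp s^{-1/2}$. Thus $|p(1/\tau)|\ge\sinh(cm/\sqrt s)$.

Take $s=m^2/\log^4m$. By Lem. 3(a,b), $\gamma_{2m}$ decays faster than any power of $m$. Let $r$ minimize $|\gamma_r|$ over $0\le r\le2m$. For large $m$ we have $r\ge1$, and Lem. 3(c) gives $g_r^2\le2m$. Since $\|C(s-A)^{-1}\|\le\|C\mathcal R\|$, Thm. 4 gives, for large $m$,

$$\max_{r\le2m}\|G-G_r\|_\infty\gtrsim\frac{m^{1/3}}{\log^3m}.$$

### B. Robust Stability Analysis

In [1, Sec. VII-D], a feedback gain $q$ is certified by the small-gain test

$$\Big\|\frac q{1-qG_r}\Big\|_\infty\|G-G_r\|_\infty<1 .$$

For (8), $G_r$ vanishes at infinity, so the test requires $|q|<1/\|G-G_r\|_\infty$. Take $b=\sin^{1/10}\theta$ and any admissible pair with smooth $\mathcal P$. By Thm. 7, the certified gains satisfy $|q|\lesssim r^{-1/8}$, so the certified margin tends to zero as the order grows. In contrast, the same test with $G_m^{\rm mod}$ certifies each $|q|<1/\|G\|_\infty$ once $m$ is large.

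## VII. Conclusion

In this paper, we asked whether the finite-frequency bound of [1] extends to all frequencies. Using a lower bound on the norm of lightly damped Krylov models, we showed that it does not: the hypotheses of [1] allow the $H_\infty$ error to tend to infinity even when modal truncation converges. For the damped beam with smooth certificates, convergence holds for all loads in $S^\alpha$ exactly when $\alpha\ge3/2$. The results concern a single real shift per model. They do not exclude convergence of multi-point methods, or of single-shift methods whose shift grows at a rate adapted to the load.
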